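# Sharp degree-explicit convergence estimates for the R3MG-C multilevel preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R3MG-C preconditioner of Polverino, Feder and Heltai coarsens continuous finite elements of degree $p$ by polynomials of degree $p'$ on aggregates of support points. We analyze it for the Poisson problem on quasi-uniform quadrilateral and hexahedral meshes of size $h$, with Gauss–Lobatto bases. Let the aggregates have diameter at most $H$, and let $\eta=H/((p'+1)h)\ge 1/(2p)$. With damped Jacobi smoothing, the two-level constant $(1-\|E\|_A^2)^{-1}$ is at most a multiple of
$$\Phi=p^2(1+\log p)\,\eta(1+\eta),$$
whatever the shape of the aggregates. This order is exact if, for instance, $\eta\ge1$ and the aggregates have bounded density. For Chebyshev smoothers of degree $\nu$ and $p'\ge\log\nu$, the bound becomes $1+\Phi(1+\log\nu)^2/\nu^2$. For fixed $p'\ge1$ and aggregates with thin interfaces, we find the worst-case smoothing degree needed for uniform convergence in two dimensions. Finally, we bound the condition number of the V-cycle on geometrically coarsened hierarchies with thin interfaces. That bound is attained on Cartesian meshes by cell-based aggregates of bounded density with $p'\le1$.

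## 1. Introduction

Aggregation produces a coarse space without a coarse mesh. In its simplest form, due to Nicolaides [14], the coarse functions are constant on disjoint sets of unknowns. Edwards and Bridson [9] replaced the constants by polynomials. Polverino, Feder and Heltai [15] combined such polynomial spaces with R-tree agglomeration and Chebyshev–Jacobi smoothing to obtain R3MG-C, a multigrid preconditioner for high-order continuous elements.

Let $E$ be the two-level error propagation operator, and write $\|E\|_A^2=1-1/K$. The main estimate of [15] concerns the damped Jacobi smoother. Under regularity assumptions on the aggregates and on the local interpolation, it reads
$$K\le C\,c^D\,p^{2d+8}\frac{H^3}{h^3}\bigl(1+p'^{-2}+L^2p^d\bigr)\Bigl(1+L^2\frac Hh\Bigr).\tag{1}$$
Here $c^D$ depends on the damping and $L$ is the largest number of points in an aggregate. For nondegenerate aggregates $L$ is of order $(pH/h)^d$, so the bound is of order $p^{7d+8}(H/h)^{4d+4}$. Raising $p'$ improves it by less than a factor of two. The Chebyshev smoother and the V-cycle used in the experiments of [15] are not analyzed there.

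We replace (1) by an estimate of the correct order in $h$, $H$, $p$ and $p'$, and we extend it to Chebyshev smoothing and to the V-cycle. Set
$$\eta=\frac{H}{(p'+1)h},\qquad \Lambda=p^2(1+\log p),\qquad \Phi(s)=\Lambda\,s(1+s).$$
We assume $\eta\ge1/(2p)$, which always holds in the setting of [15]. For tensor-product elements with Gauss–Lobatto nodes we prove the following.

1. *Jacobi smoothing* (Theorems 1 and 2). For every partition of the support points into sets of diameter at most $H$,
$$\|E\|_A^2\le 1-\frac{c}{c^D\,p^2(1+\log p)\,\eta(1+\eta)}.$$
Suppose that $\eta\ge1$ and that each ball of radius $H$ meets boundedly many aggregates. Then, with standard damping, $K$ is of exact order $\Phi(\eta)$, and no coarse space of comparable dimension has a smaller order. We also prove sharpness in two regimes with $\eta<1$.

2. *Chebyshev smoothing of degree $\nu$* (Theorems 3 and 4). For every such partition and every integer $0\le m\le p'$,
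$$K\le C\bigl(1+(m+1)^2\,\Phi(\eta)\,\nu^{-2m/(m+1)}\bigr).$$
For fixed $p'\ge1$, $H\ge h$ and thin interfaces, a degree $\nu$ of order $p^{1+1/p'}(1+\log p)^{1/2}(H/h)^{1+1/(2p')}$ gives uniform convergence. This degree is necessary for a planar brick-wall partition with sufficiently many bricks.

3. *The V-cycle* (Theorems 5 and 6). For nested partitions with thin interfaces and geometrically growing sizes $h\le H_1<\dots<H_N$, the condition number is at most $C(\Phi(\eta_1)+p^2\eta_N)$. The constant is independent of $p'$ with block smoothers on the agglomerated levels, and may depend on $p'$ with point smoothers. On Cartesian meshes with cell-based aggregates of bounded density and $p'\le1$, this is the exact order.

The proof of (1) truncates a function to each aggregate and then approximates the pieces. We approximate first, by polynomials that almost agree across aggregates, and truncate only the remainder. The price of a truncation is given by a sharp trace inequality on the Gauss–Lobatto grid.

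For fixed degrees, the order $(H/h)^2$ is the classical weak approximation property of aggregation [19]. Badia and Manyer [4] recently proved bounds of order $(H/h)^3$ and $(H/h)^2$ for related auxiliary space methods, with degree-dependent constants. The paper [9] gives no degree-explicit condition number bound. The quantity $p^2H/(p'h)$, which here measures the cost of the interfaces, is known from nonoverlapping Schwarz methods for discontinuous Galerkin discretizations [1, 2]. One-level condition numbers for Gauss–Lobatto bases, including logarithmic factors, were studied by Melenk [13]. Polynomial smoothing as a remedy for aggressive coarsening is analyzed in [6, 12, 18]. Our prolongator is unsmoothed, and its energy is controlled through the coarse degree. Deterioration with the number of levels is familiar for plain aggregation [5] and for inherited discontinuous Galerkin operators [3].

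Sections 2–4 describe the discretization, the aggregates and the preconditioner. Section 5 treats the two-level method, Section 6 the V-cycle, and Section 7 simplicial meshes.

## 2. Notation and model problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. We consider the form $A(u,v)=\int_\Omega\nabla u\cdot\nabla v$ on $H^1_0(\Omega)$. The $L^2$ norm $\|\cdot\|$ and the $H^1$ seminorm $|\cdot|_1$ are taken over the domain of the function, unless a subscript names another set. For $r>0$ put
$$[z]_r^2=r^{-2}\|z\|^2+|z|_1^2 .$$
The constants in $\lesssim$, $\gtrsim$ and $\sim$ depend only on $\Omega$ and on the constants in the assumptions in force. Unless stated otherwise, they are independent of all mesh sizes, degrees and numbers of levels.

### 2.1. Meshes and finite element spaces

The mesh is conforming and has at least two cells. Each cell is $\tau=F_\tau([0,1]^d)$, where $F_\tau$ is multilinear and $|F_\tau(\hat x)-F_\tau(\hat y)|\sim h|\hat x-\hat y|$. We call the mesh *Cartesian* if it divides $(0,1)^d$ into cubes of side $h$.

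Let $\bar V$ be the space of continuous mapped $\mathcal Q^p$ functions, and let $V=\bar V\cap H_0^1(\Omega)\neq\{0\}$. We use the Lagrange basis of the tensor-product Gauss–Lobatto–Legendre (GLL) support points. The stiffness matrix is also denoted by $A$, and $D$ is its diagonal.

Let $0=\xi_0<\dots<\xi_p=1$ be the GLL nodes and $\delta_j=\xi_j-\xi_{j-1}$. By [7, Property 1],
$$\delta_j\sim\frac{\min(j,p+1-j)}{p^2},\qquad\text{hence}\qquad\sum_{j=1}^p\delta_j^{-1}\sim\Lambda.\tag{2}$$
Let $w_0,\dots,w_p$ be the weights of the trapezoidal rule on these nodes.

Freezing $d-1$ reference coordinates of a cell at GLL nodes gives a *grid line* $\gamma$. It is a straight segment carrying support points $x_0^\gamma,\dots,x_p^\gamma$. Its weight $w_\gamma$ is the product of the weights of the frozen coordinates. Its $j$-th *edge* $e$ has endpoints $e^-=x^\gamma_{j-1}$ and $e^+=x_j^\gamma$, and conductance $c_e=h^{d-2}w_\gamma/\delta_j$. Lines and edges are counted once for each cell containing them. Define
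$$a(z)=\sum_ec_e\bigl(z(e^+)-z(e^-)\bigr)^2,\qquad b(z)=\sum_ec_e\bigl(z(e^+)^2+z(e^-)^2\bigr),$$
$$\|z\|_h^2=h^d\sum_\gamma w_\gamma\sum_jw_j\,z(x_j^\gamma)^2 .$$
For $z\in\bar V$, let $\tilde z$ be the function with the same nodal values that is multilinear, in reference coordinates, on each box of the GLL subgrid.

## 3. Agglomeration of the support points

Let $\mathcal P=\{\mathcal P_1,\dots,\mathcal P_J\}$ be a partition of the interior support points into *aggregates*, and let $\mathcal P_0$ be the set of boundary support points. Our only standing assumption is
$$\operatorname{diam}\mathcal P_i\le H\le\operatorname{diam}\Omega\quad(i\ge1),\qquad p'+1\le 2pH/h.\tag{3}$$
In [15] one has $H\ge h$ and $p'\le p$, so (3) holds. We also allow $H<h$ and $p'>p$. We write $\ell=H/(p'+1)=\eta h$. By (3), $h/p\le2\ell$ and $\Phi(\eta)\ge p^2\eta\ge1/2$.

An edge is *cut* if its endpoints lie in different sets among $\mathcal P_0,\dots,\mathcal P_J$. Let $b_{\mathcal P}$ be the part of $b$ coming from cut edges, and let $\Sigma$ be the union of the cells that have a cut edge. The following conditions are used only where they are named.

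**Assumptions 1.**

- **(A1)** *Bounded density.* Every ball of radius $H$ meets at most $C$ aggregates.
- **(A2)** *Thin interfaces.* Every grid line has at most $C$ cut edges, and $|\Sigma\cap B(x,r)|\le Chr^{d-1}$ for all $x$ and all $0<r\le H$.

By covering, the volume bound in (A2) extends to $r\lesssim H$.

We call $\mathcal P$ *cell-based* if only the first and last edges of a grid line can be cut. The cell-based agglomeration of [15] has this property, since it gives the same owner to all points in the relative interior of a mesh entity.

## 4. Multilevel preconditioner

Let $I_iz\in V$ have the nodal values of $z$ on $\mathcal P_i$ and zero nodal values elsewhere. The coarse space of [15] is
$$V^c=\Bigl\{\sum_{i=1}^JI_i\pi_i:\ \pi_i\in\mathcal Q^{p'}\Bigr\},$$
where the $\pi_i$ are polynomials in the physical coordinates. No unisolvence is needed to define it.

For $v\in V$ set $a_{\mathcal P}(v)=\sum_ia(I_iv)$. Inspecting each edge gives
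$$a_{\mathcal P}(v)=\sum_{e\text{ not cut}}c_e\bigl(v(e^+)-v(e^-)\bigr)^2+b_{\mathcal P}(v),\qquad a(v)\le2a_{\mathcal P}(v).\tag{4}$$

We consider convergent smoothers $R$ with $I-RA=\sigma(D^{-1}A)$, where $\sigma$ is a polynomial. Put $\bar R=2R-RAR$ and $\rho=\rho(D^{-1}A)$. The two-level error propagation operator is $E=(I-RA)(I-P_c)$, where $P_c$ is the $A$-orthogonal projection onto $V^c$. The two-level identity [21, 22] states that $\|E\|_A^2=1-1/K$ with
$$K=\max\Bigl\{1,\ \max_{v\ne0}\min_{v_c\in V^c}\frac{\|v-v_c\|^2_{\bar R^{-1}}}{\|v\|_A^2}\Bigr\}.\tag{5}$$
The entry $1$ matters only if $V^c=V$.

**Definition 1.** The smoother has *order* $\nu\ge1$ if, on the spectrum of $D^{-1}A$,
$$1-\sigma(\lambda)\sim\min(1,\nu^2\lambda)\qquad\text{and}\qquad1+\sigma(\lambda)\gtrsim1 .$$

Since $\bar RA=I-\sigma(D^{-1}A)^2$, a smoother of order $\nu$ satisfies
$$\|z\|_{\bar R^{-1}}^2\sim\|z\|_A^2+\nu^{-2}\|z\|_D^2.\tag{6}$$

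**Remark 1.** Lemma 1 below shows that $\rho\sim1$. Hence damped Jacobi, $R=\omega D^{-1}$, has order one when $\omega\rho$ stays in a compact subset of $(0,2)$. We call this *standard damping*.

For the Chebyshev smoother of degree $\nu$, take $\rho\le\bar\rho\lesssim\rho$ and $\alpha=\theta\bar\rho/\nu^2$ with fixed $\theta\in(0,1)$, and set
$$\sigma(\lambda)=T_\nu\Bigl(\frac{\bar\rho+\alpha-2\lambda}{\bar\rho-\alpha}\Bigr)\Big/T_\nu\Bigl(\frac{\bar\rho+\alpha}{\bar\rho-\alpha}\Bigr).$$
This smoother has order $\nu$. Indeed, $T_\nu(x)\ge1+\nu^2(x-1)$ for $x\ge1$, so $|\sigma|\le(1+2\theta)^{-1}$ on $[\alpha,\bar\rho]$. On $[0,\alpha]$ the function $\sigma$ is positive and convex, so $1-\sigma\gtrsim\lambda/\alpha$ there. Markov's inequality gives $1-\sigma\le2\nu^2\lambda/\bar\rho$.

A fixed number of steps of a Chebyshev smoother of fixed degree has order one.

## 5. Convergence analysis of the two-level preconditioner

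We need four technical lemmas. The first rests on the equivalence between spectral and low-order elements [8]: if $f$ is a polynomial of degree at most $p$ on $[0,1]$ and $\tilde f$ is its piecewise linear GLL interpolant, then $\|f\|\sim\|\tilde f\|$ and $\|f'\|\sim\|\tilde f'\|$, uniformly in $p$.

**Lemma 1.** *For $z\in\bar V$ we have, globally and on each cell,*
$$\|z\|\sim\|\tilde z\|\sim\|z\|_h,\qquad|z|_1^2\sim|\tilde z|_1^2\sim a(z).$$
*For $v\in V$ we have $\|v\|_D^2\sim b(v)\gtrsim p^2h^{-2}\|v\|_h^2$. Moreover $1\le\rho\lesssim1$.*

*Proof.* In one dimension,
$$\|\tilde f\|^2\sim\sum_jw_jf(\xi_j)^2,\qquad\|\tilde f'\|^2=\sum_j\delta_j^{-1}\bigl(f(\xi_j)-f(\xi_{j-1})\bigr)^2 .$$
Equivalences of nonnegative quadratic forms are preserved by tensor products, so the first assertion follows by a change of variables.

For the basis function $\phi_x$ it gives $D_{xx}\sim a(\phi_x)=\sum_{e\ni x}c_e$. Hence $\|v\|_D^2\sim b(v)$. The lower bound for $b$ follows from $\delta_j^{-1}\gtrsim p^2\delta_j$. Finally, $a\le2b$ gives $\rho\lesssim1$, and $\rho\ge1$ because $D^{-1}A$ has unit diagonal. ∎

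Fix a smooth $\chi\ge0$ with integral one and support in the unit ball, and put $\chi_s=s^{-d}\chi(\cdot/s)$. Define
$$M_sg(x)=\Bigl(s^{-d}\int_{B(x,s)}|g|^2\Bigr)^{1/2}.$$
Fubini's theorem gives $\|M_sg\|\lesssim\|g\|$.

**Lemma 2.** *For $z\in\bar V$ and $r>0$,*
$$b(z)\lesssim\Phi(r/h)\,[z]_r^2.\tag{7}$$
*If (A2) holds and $r\lesssim H$, then*
$$b_{\mathcal P}(z)\lesssim p^2(r/h)\,[z]_r^2.\tag{8}$$

*Proof.* Let $f$ be the restriction of $\tilde z$ to a grid line, parametrized by $[0,1]$. Then $\max f^2\le\|f\|^2+2\|f\|\|f'\|$. The sum of $\delta_j^{-1}$ over all edges of the line is $\lesssim\Lambda$. Under (A2), the sum over its cut edges is $\lesssim p^2$. We sum over the lines with weights $h^{d-2}w_\gamma$ and use the Cauchy–Schwarz inequality and Lemma 1. This gives
$$b(z)\lesssim\Lambda\bigl(h^{-2}\|z\|^2+h^{-1}\|z\|\,|z|_1\bigr),\qquad b_{\mathcal P}(z)\lesssim p^2\bigl(h^{-2}\|z\|_\Sigma^2+h^{-1}\|z\|_\Sigma|z|_1\bigr).\tag{9}$$
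Estimate (7) follows, and so does (8) when $r\le h$.

For $r\ge h$ it suffices to show that $\|z\|_\Sigma^2\lesssim hr[z]_r^2$. Extend $z$ to $\mathbb R^d$ by Stein's operator [17], which is bounded on both $L^2$ and $H^1$. Since $r\lesssim1$, this increases $[z]_r$ by at most a constant factor.

By Fubini's theorem and (A2), $\|M_sg\|_\Sigma^2\lesssim(h/s)\|g\|^2$ for $s\le r$. We also have $|\chi_r*z|\lesssim M_rz$. Poincaré's inequality on a ball gives $|\chi_{s/2}*z-\chi_s*z|\lesssim sM_s\nabla z$. Telescoping over $s=2^{-k}r$, we obtain
$$\|z\|_\Sigma\lesssim(h/r)^{1/2}\|z\|+\sum_{k\ge0}(2^{-k}hr)^{1/2}|z|_1\lesssim(hr)^{1/2}[z]_r.\qquad∎$$

For $g\in L^2(\mathbb R^d)$, let $Sg\in\bar V$ be the nodal interpolant of $\chi_\ell*g$.

**Lemma 3.** *We have $[Sg]_\ell\lesssim\ell^{-1}\|g\|$. If $g\in H^1(\mathbb R^d)$, then $[g-\widetilde{Sg}]_\ell\lesssim|g|_1$, where the left side is taken over $\Omega$.*

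*Proof.* Put $u=\chi_\ell*g$ and let $T$ be a cell of the GLL subgrid. Then $\operatorname{diam}T\lesssim h/p\le2\ell$. On $T$, the function $\widetilde{Sg}$ is a convex combination of values of $u$. Each of its reference derivatives is a convex combination of difference quotients of $u\circ F_\tau$. Therefore
$$|\widetilde{Sg}|\le\sup_T|u|,\qquad|\nabla\widetilde{Sg}|+\ell^{-1}|u-\widetilde{Sg}|\lesssim\sup_T|\nabla u|\qquad\text{on }T.$$
For every $x\in T$ and a suitable constant $C$,
$$\sup_T\bigl(|u|+\ell|\nabla u|\bigr)\lesssim M_{C\ell}\,g(x),\qquad\sup_T|\nabla u|\lesssim M_{C\ell}\nabla g(x).$$
Square and integrate over $\Omega$. The claims follow from Lemma 1 and $\|g-u\|\le\ell|g|_1$. ∎

Tile $\mathbb R^d$ by closed axis-parallel cubes $Q$ of side $H$, and let $3Q$ and $5Q$ be their concentric dilates. For each aggregate choose a cube $Q(i)$ that meets it. Then $\mathcal P_i\subset3Q(i)$. All aggregates assigned to one cube will receive the same polynomial, which is why their shapes and their number play no role.

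**Lemma 4.** *Let $0\le m\le p'$ be an integer, let $t\ge1$, and put $r=10(m+1)t\ell$. For every $v\in V$ there are $u\in V$ and polynomials $\pi_Q\in\mathcal Q^{p'}$ such that, with $v_c=\sum_iI_i\pi_{Q(i)}$,*
$$[v-u]_r\lesssim|v|_1,\qquad b(u-v_c)\lesssim\Phi(\eta)\,t^{-2m}|v|_1^2.\tag{10}$$
*If a partition $\mathcal P'$ equals or refines $\mathcal P$ and satisfies (A2) with the same $H$, then*
$$a_{\mathcal P'}(u-v_c)\lesssim p^2\eta\,t^{-2m}|v|_1^2.\tag{11}$$
*With $\tilde v$ extended by zero, we also have*
$$\sum_Q\|\tilde v-\pi_Q\|_{3Q}^2\lesssim r^2|v|_1^2.\tag{12}$$
*The constants do not depend on $m$ or $t$.*

*Proof. Step 1: regularization.* Set
$$f=\zeta\tilde v,\qquad\zeta=\min\bigl\{1,\ (\operatorname{dist}(\cdot,\mathbb R^d\setminus\Omega)/r-1)_+\bigr\}.$$
Hardy's inequality on Lipschitz domains [10] states that $\|\tilde v/\operatorname{dist}(\cdot,\partial\Omega)\|\lesssim|\tilde v|_1$. Hence $[\tilde v-f]_r+|f|_1\lesssim|v|_1$.

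We now use repeated averaging, a classical way to control high derivatives [11, §1.3]. Let $\vartheta$ be the normalized indicator function of the centered cube of side $10t\ell$. Let $g$ be obtained by convolving $f$ with $\vartheta$ exactly $m$ times. Since $\|\partial_k(\vartheta*y)\|\le(5t\ell)^{-1}\|y\|$ for $y\in L^2$, we have
$$\|\partial_k^{m+1}g\|\le(5t\ell)^{-m}\|\partial_kf\|,\qquad k=1,\dots,d.\tag{13}$$
The $m$-fold kernel is a probability measure supported within distance $9mt\ell$ of the origin. Thus $|g|_1\le|f|_1$ and $\|f-g\|\le r|f|_1$.

The function $f$ vanishes within distance $r$ of $\partial\Omega$, and $9mt\ell+\ell<r$. So $\chi_\ell*g$ vanishes on $\partial\Omega$, and $u=Sg$ belongs to $V$. Lemma 3 gives $[\tilde v-\tilde u]_r\lesssim|v|_1$. By Lemma 1 this is the first estimate in (10).

*Step 2: polynomial approximation.* Let $n=p'+1$ and $1\le s\le n$. On $(-1,1)$, the squared $L^2$ distance from $y\in H^s$ to the polynomials of degree $p'$ is at most $\frac{(n-s)!}{(n+s)!}\|y^{(s)}\|^2$ [16, Theorem 3.11]. Moreover,
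$$\frac{(n+s)!}{(n-s)!}\ge n^s(n!)^{s/n}\ge(n^2/4)^s .$$
Let $\pi_Q^0$ be the $L^2(5Q)$ projection of $g$ onto $\mathcal Q^{p'}$, and put $g_Q=(g-\pi_Q^0)1_{5Q}$. This projection is a product of $d$ commuting one-dimensional orthogonal projections. Scaling, with $s=m+1$, therefore gives
$$\|g_Q\|^2\le(5\ell)^{2m+2}\sum_k\|\partial_k^{m+1}g\|_{5Q}^2 .$$
By (13) and Lemma 3,
$$\sum_Q\|g_Q\|^2\le5^{d+2}\ell^2t^{-2m}|f|_1^2,\qquad\sum_Q[Sg_Q]_\ell^2\lesssim t^{-2m}|v|_1^2.\tag{14}$$

*Step 3: the coarse function.* Put $\pi_Q=\chi_\ell*\pi_Q^0$, which again lies in $\mathcal Q^{p'}$. Since $\ell\le H$,
$$\chi_\ell*g-\pi_Q=\chi_\ell*g_Q\qquad\text{on }3Q .$$
Together with (14) and $\|\tilde v-\chi_\ell*g\|\lesssim r|v|_1$, this proves (12).

The same identity shows that $u-v_c=Sg_{Q(i)}$ at every point of $\mathcal P_i$. The forms $b$ and $b_{\mathcal P'}$ are diagonal in the nodal values. An edge not cut by $\mathcal P'$ has both endpoints in one set $\mathcal P_i$, $i\ge0$. Using (4), we get
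$$b(u-v_c)\le\sum_Qb(Sg_Q),\qquad a_{\mathcal P'}(u-v_c)\le\sum_Q\bigl(a(Sg_Q)+b_{\mathcal P'}(Sg_Q)\bigr).$$
Apply Lemma 2 with radius $\ell$, then use (14) and $p^2\eta\ge1/2$. This proves the remaining estimates. ∎

### 5.1. The Jacobi smoother

**Theorem 1.** *Let $R=\omega D^{-1}$ with $0<\omega<2/\rho$, and let $c^D=1/(\omega(2-\omega\rho))$. For every partition satisfying (3),*
$$K\lesssim c^D\,\Phi(\eta)=c^D\,p^2(1+\log p)\,\frac{H}{(p'+1)h}\Bigl(1+\frac{H}{(p'+1)h}\Bigr).$$
*With standard damping, $c^D\sim1$.*

*Proof.* Diagonalizing $D^{-1}A$ gives $\|z\|_{\bar R^{-1}}^2\le c^D\|z\|_D^2$. Take $m=0$ and $t=1$ in Lemma 4. By (7) and (10),
$$\|v-v_c\|_D^2\lesssim b(v-u)+b(u-v_c)\lesssim\Phi(\eta)\|v\|_A^2.\tag{15}$$
Since $c^D\ge\rho\ge1$ and $\Phi(\eta)\ge1/2$, the bound follows from (5). The last assertion follows from $\rho\sim1$. ∎

The lower bounds use a dimension count and two families of test functions.

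**Lemma 5.** *Let $\mathfrak q(z)=\sum_xq_xz(x)^2$ with $q_x\ge0$. Let $\phi_1,\dots,\phi_n\in V\setminus\{0\}$ satisfy $\mathfrak q(\phi_k)\ge\mu\,a(\phi_k)$, and suppose that no two of them are nonzero at the same support point. Let $W\subset V$ be a subspace whose restriction to $\{x:q_x>0\}$ has dimension less than $n$. Then some $v\in V\setminus\{0\}$ satisfies $\mathfrak q(v-w)\ge\frac\mu2a(v)$ for all $w\in W$.*

*Proof.* Some nonzero $v=\sum_kc_k\phi_k$ is $\mathfrak q$-orthogonal to $W$. Then $\mathfrak q(v-w)\ge\mathfrak q(v)=\sum_kc_k^2\mathfrak q(\phi_k)$. Each edge involves at most two of the $\phi_k$, so $a(v)\le2\sum_kc_k^2a(\phi_k)$. ∎

*Ball functions.* For $B(y,r)\subset\Omega$, let $\phi\in V$ have the nodal values $\min\{1,(2-4|x-y|/r)_+\}$. Let $C_0$ be a large constant. If $r\ge C_0h/p$, then $\tilde\phi$ is supported in $B(y,r)$, equals one on $B(y,r/8)$, and has gradient $\lesssim1/r$. If $r\ge C_0h$, then in addition $\phi=1$ on $\gtrsim(r/h)^d$ whole cells. Thus
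$$a(\phi)\lesssim r^{d-2},\quad\|\phi\|_h^2\gtrsim r^d\quad(r\ge C_0h/p),\qquad b(\phi)\gtrsim\Lambda h^{-2}r^d\quad(r\ge C_0h).\tag{16}$$

*Face functions.* Take two cells with a common face. Choose their reference coordinates so that this face is $\hat x_d=0$ and the two parametrizations agree on it. Let $\beta(x)=(1-|2x-1|)_+$, and let $n$ be an integer with $1\le n\le c_0p$, where $c_0$ is a small constant. For $0\le k<n$, define $\phi_k$ on both cells by the nodal values of
$$\beta(n\hat x_1-k)\,\beta(\hat x_2)\,(1-n\hat x_d)_+ ,$$
omitting the middle factor if $d=2$. Extended by zero, $\phi_k$ lies in $V$. In reference coordinates, $\tilde\phi_k$ has gradient $\lesssim n$ and support of measure $\lesssim n^{-2}$. So $a(\phi_k)\lesssim h^{d-2}$.

In one of the two cells, keep only the edges in direction $d$, and only the endpoint of each that is farther from the face. This gives
$$b(z)\ge h^{d-2}\sum_\gamma\mu_\gamma\sum_jw_jz(x_j^\gamma)^2.\tag{17}$$
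Here $\gamma$ runs over the grid lines in direction $1$ with $\hat x_d=\xi_i$, $i\ge1$, and $\mu_\gamma=w_\gamma/(w_i\delta_i)$.

On such a line $\phi_k(x_j^\gamma)=\alpha_\gamma\beta(n\xi_j-k)$, with $\alpha_\gamma$ independent of $k$. By (2) and the smallness of $c_0$, we have $n\xi_i\le1/2$ for $i\le\sqrt p$. Hence
$$\sum_jw_j\beta(n\xi_j-k)^2\gtrsim\frac1n,\qquad\sum_\gamma\mu_\gamma\alpha_\gamma^2\gtrsim\sum_{1\le i\le\sqrt p}\delta_i^{-1}\gtrsim\Lambda.\tag{18}$$
In particular, $b(\phi_k)\gtrsim(\Lambda/n)\,a(\phi_k)$.

**Theorem 2.** *Assume (A1) and one of the following conditions, where $C_*$ is a sufficiently large constant:*

- *(a) $\eta\ge1$;*
- *(b) $H\lesssim h$ and $p\eta\ge C_*$;*
- *(c) the mesh is Cartesian and $p\eta\ge C_*$.*

*Then $K\gtrsim1+\Phi(\eta)/\nu^2$ for every smoother of order $\nu$. In particular, $K\sim\Phi(\eta)$ for the Jacobi smoother with standard damping. In case (a), the lower bound holds for every coarse space of dimension $\lesssim\ell^{-d}$.*

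*Proof.* By (5) and (6) it suffices to prove that
$$1+\Theta\gtrsim\Phi(\eta),\qquad\text{where}\quad\Theta=\max_{v\neq0}\min_{v_c\in V^c}\frac{b(v-v_c)}{a(v)}.\tag{19}$$

*The case $\eta\ge1$.* By (A1), $\dim V^c\lesssim H^{-d}(p'+1)^d=\ell^{-d}$. We use no other property of $V^c$. Choose a constant $\varepsilon>0$ such that $\Omega$ contains more than $\dim V^c$ disjoint balls of radius $\varepsilon\ell$. If $\varepsilon\eta\ge C_0$, then Lemma 5 and (16) give $\Theta\gtrsim\Lambda\eta^2$.

Otherwise $\eta\sim1$ and $\dim V^c\lesssim h^{-d}$. Each cell has between $1$ and $2d$ face neighbors, so there are $\gtrsim h^{-d}$ disjoint pairs of neighboring cells. For a large constant $n$, these pairs carry more than $\dim V^c$ face functions. If $n\le c_0p$, then Lemma 5 gives $\Theta\gtrsim\Lambda$. If $n>c_0p$, then $\Phi(\eta)\lesssim1$. In both cases (19) holds.

*The case $\eta<1$.* In case (b), take $n_0=1$ pair of neighboring cells. In case (c), take a complete row of $n_0=1/h$ pairs running in direction $1$. The lines $\gamma$ in (17) join into straight segments of length $\sim n_0h\gtrsim H$, which we again call $\gamma$.

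By (A1), each segment meets $\lesssim n_0h/H$ aggregates. A polynomial in $\mathcal Q^{p'}$ has degree at most $dp'$ on a straight line. Hence the nodal values of $V^c$ on $\gamma$ form a space $U_\gamma$ of dimension at most $Cn_0/\eta$.

Take $n=\lceil2C/\eta\rceil$. Then $n\le c_0p$ if $C_*$ is large. Number the face functions of the row as $\phi_1,\dots,\phi_{n_0n}$. Their nodal values on $\gamma$ are $\alpha_\gamma\varphi_k$, where the vectors $\varphi_k$ are orthogonal for the weights $w_j$. In this weighted norm, Bessel's inequality gives
$$\sum_k\frac{\operatorname{dist}(\varphi_k,U_\gamma)^2}{\|\varphi_k\|^2}\ge n_0n-\dim U_\gamma\ge\frac{n_0n}2 .$$
Sum (17) over the row and use (18). We obtain
$$\sum_k\min_{v_c\in V^c}b(\phi_k-v_c)\gtrsim n_0n\cdot h^{d-2}\Lambda/n .$$
So some $\phi_k$ satisfies $\min_{v_c}b(\phi_k-v_c)\gtrsim(\Lambda/n)\,a(\phi_k)$. Thus $\Theta\gtrsim\Lambda\eta\sim\Phi(\eta)$. ∎

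**Remark 2.** The condition $p\eta\ge C_*$ says that the coarse resolution $\ell$ exceeds the mean node spacing $h/p$ by a fixed factor. If $p'$ is bounded and $H\ge h$, then (19) holds under (A1) alone. Indeed, either (a) or (b) applies, or $\Phi(\eta)\lesssim1$.

### 5.2. Generalization to Chebyshev smoothers

By (6), a higher smoothing degree reduces only the $D$-norm part of the approximation error. The energy of the jumps between aggregates remains. Lemma 4 reduces that energy by the factor $t^{-2m}$, at the price of a factor $t^2$ in the $D$-norm part.

**Theorem 3.** *Let the smoother have order $\nu$, and let $0\le m\le p'$ be an integer. Put $X=\Phi((m+1)\eta)/\nu^2$. Put $\Psi=\Phi(\eta)$ for an arbitrary partition, or $\Psi=p^2\eta$ if (A2) holds. Then, uniformly in $m$,*
$$K\lesssim1+X+X^{m/(m+1)}\,\Psi^{1/(m+1)}.\tag{20}$$
*In particular, every partition satisfying (3) has*
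$$K\lesssim1+(m+1)^2\,\Phi(\eta)\,\nu^{-2m/(m+1)}.\tag{21}$$
*If $p'\ge\lfloor\log\nu\rfloor$, then*
$$K\lesssim1+\Phi(\eta)\,(1+\log\nu)^2/\nu^2.\tag{22}$$

*Proof.* Apply Lemma 4 with a parameter $t\ge1$. By (7) and (10),
$$b(v-v_c)\lesssim t^2\,\Phi((m+1)\eta)\,|v|_1^2 .$$
Next use $a\le2b$ and (10) in the general case, or (4) and (11) under (A2). In both cases
$$a(v-v_c)\lesssim(1+\Psi t^{-2m})\,|v|_1^2 .$$
Hence $K\lesssim1+Xt^2+\Psi t^{-2m}$ by (5) and (6). The choice $t=\max\{1,(\Psi/X)^{1/(2m+2)}\}$ proves (20).

Estimate (21) follows from $X\le(m+1)^2\Phi(\eta)/\nu^2$. For $m=\lfloor\log\nu\rfloor$ we have $\nu^{2/(m+1)}\le\exp(2)$, which gives (22). ∎

Under the hypotheses of Theorem 2, estimate (22) is optimal up to the factor $(1+\log\nu)^2$. It gives convergence that is uniform in all parameters once
$$\nu\ge\Phi(\eta)^{1/2}\log(3+\Phi(\eta))\qquad\text{and}\qquad p'\ge\lfloor\log\nu\rfloor .$$

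For fixed $p'$, the last term in (20) cannot be improved, even for aggregates that are boxes. Consider the Cartesian mesh of the unit square. Let $3/H$ be an integer and let $\ell/3$ be an even multiple of $h$. The *brick-wall partition* groups the interior support points according to the rectangles
$$\tfrac H3\bigl((2i+j,\,2i+j+2]\times(j,\,j+1]\bigr),\qquad i,j\in\mathbb Z .$$
It is cell-based and satisfies (3), (A1) and (A2).

**Theorem 4.** *Consider the brick-wall partition and a smoother of order $\nu$. Put*
$$X=\Phi(H/h)/\nu^2,\qquad\Psi=p^2\eta,\qquad t=\bigl\lceil(\Psi/X)^{1/(2p'+2)}\bigr\rceil .$$
*If $X\lesssim1$ and $tH\le1$, then, with constants depending on $p'$,*
$$K\sim1+X^{p'/(p'+1)}\,\Psi^{1/(p'+1)} .$$

*Proof.* The upper bound is (20) with $m=p'$. For the lower bound put $r=t\ell/3$, so that $(p'+2)r<1$. Let
$$v(x,y)=\beta(x/r)\beta(y).$$
This function is piecewise bilinear on the mesh, so $v\in V$, and $a(v)\sim1/r$. By (5) and (6) there is $v_c\in V^c$ such that $z=v-v_c$ satisfies
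$$\nu^{-2}b(z)+a(z)+a(v_c)\lesssim K/r.\tag{23}$$

For a function $f$ on the abscissae of the interior support points, let $\|f\|_*^2=\sum_x\mu_xf(x)^2$, where $\mu_x$ are the composite trapezoidal weights. These weights are invariant under shifts by $h$. The vertical edges joining two points above $x$ at distance $h\delta_i$ have total conductance $\mu_x/(h\delta_i)$.

Consider the interfaces $y_j=jH/3$ that lie in $[1/4,3/4]$. There are $\gtrsim1/H$ of them. Put
$$f_j^-=v_c(\cdot,y_j),\qquad f_j^+=v_c(\cdot,y_j+h\delta_1).$$
Since $\delta_1\sim p^{-2}$,
$$\sum_j\|f_j^+-f_j^-\|_*^2\lesssim hp^{-2}a(v_c)\lesssim\frac{HK}{\Psi r}.\tag{24}$$

Let $a_{x,j}$ be the part of $a$ coming from the vertical edges above $x$ between $y_j$ and $y_{j+1}$. For every endpoint $(x,y)$ of such an edge, the Cauchy–Schwarz inequality gives
$$\mu_xz(x,y_j)^2\le2\mu_xz(x,y)^2+H\,a_{x,j}(z).$$
Average over these endpoints with the weights $1/(h\delta_i)$, whose sum is $\sim\Phi(H/h)/H$. Summing over $x$ and $j$, and using (23) and $X\lesssim1$, we find
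$$\sum_j\|z(\cdot,y_j)\|_*^2\lesssim H\Bigl(\frac{b(z)}{\Phi(H/h)}+a(z)\Bigr)\lesssim\frac{HK}{Xr}.\tag{25}$$

We now use the staggering of the bricks. Let $\Delta_s$ be the forward difference with step $s$. A stencil of $\Delta_{\ell/3}^{p'+1}$ has length $H/3$. If it lies in $(0,1)$, it therefore lies within a single brick in at least one of the two rows adjacent to $y_j$. On that stencil the difference operator annihilates $f_j^-$ or $f_j^+$. In either case,
$$|\Delta_{\ell/3}^{p'+1}f_j^-|\le|\Delta_{\ell/3}^{p'+1}(f_j^+-f_j^-)| .$$
The operator $\Delta_r^{p'+1}$ is a sum of $t^{p'+1}$ shifts of $\Delta_{\ell/3}^{p'+1}$. For $0<x<r$ all the stencils involved lie in $(0,1)$, and
$$|\Delta_r^{p'+1}v(\cdot,y_j)(x)|=v(x,y_j)\ge\tfrac12\beta(x/r).$$
Since $v(\cdot,y_j)=z(\cdot,y_j)+f_j^-$, taking norms over $0<x<r$ yields
$$r\lesssim\|z(\cdot,y_j)\|_*^2+t^{2p'+2}\|f_j^+-f_j^-\|_*^2 .$$
Sum over $j$ and insert (24) and (25). As $t^{2p'+2}\lesssim\Psi/X$, we get $r/H\lesssim HK/(Xr)$. Hence
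$$K\gtrsim Xt^2\ge X^{p'/(p'+1)}\Psi^{1/(p'+1)}.\qquad∎$$

**Corollary 1.** *Fix $p'\ge1$, and assume (A2) and $H\ge h$. Then $K\lesssim1$ whenever*
$$\nu\gtrsim p^{1+1/p'}(1+\log p)^{1/2}(H/h)^{1+1/(2p')}.$$
*For brick-wall partitions with $tH\le1$, this condition is also necessary. The constants depend on $p'$.*

*Proof.* The condition is equivalent to $X^{p'}\Psi\lesssim1$, which implies $X\lesssim1$. Sufficiency therefore follows from (20). Conversely, if $K\lesssim1$, then Theorem 2(a) gives $X\lesssim1$, and Theorem 4 gives $X^{p'}\Psi\lesssim1$. ∎

The number $t$ depends only on $p$, $p'$, $\nu$ and $H/h$. So the condition $tH\le1$ only asks that the wall contain enough bricks.

## 6. Convergence analysis of the V-cycle

**Assumptions 2 (hierarchy).** The partitions $\mathcal P^1,\dots,\mathcal P^N$ are nested, with $\mathcal P^1$ the finest. Each $\mathcal P^k$ satisfies (3) and (A2) with size $H_k$. We have $H_1\ge h$ and $c_1H_k\le H_{k+1}\le c_2H_k$ for fixed $c_2\ge c_1>1$.

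The partitions define spaces $V=V_0\supset V_1\supset\dots\supset V_N$ with Galerkin operators $A_k$. We write $\ell_k,\eta_k,a_k,b_k$ for the quantities $\ell,\eta,a_{\mathcal P},b_{\mathcal P}$ of $\mathcal P^k$. Put $D_0=D$. For $1\le k<N$ we allow two choices of $D_k$.

- *Block smoothing.* $D_k$ is the block diagonal of $A_k$, with one block per aggregate. Then $\|z\|_{D_k}^2\sim a_k(z)$.
- *Point smoothing,* as in [15]. $D_k$ is the diagonal of $A_k$ in the tensor-product Lagrange bases of boxes $B_i^k\supset\mathcal P_i^k$. Here we also assume (A1) and that each aggregate is unisolvent. The boxes are assumed to be nested, with sides $\sim H_k$ and diameter at most $H_k$. In this case constants may depend on $p'$.

In both cases
$$\|z\|_A^2+b_k(z)\lesssim a_k(z)\lesssim\|z\|_{D_k}^2\qquad(z\in V_k).\tag{26}$$
For point smoothing, the last inequality is the Cauchy–Schwarz inequality within each block.

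On each level $k<N$, let $R_k$ be a smoother of order one with respect to $D_k^{-1}A_k$. By (26) and Lemma 1, the operators $R_k^{-1}$, $\bar R_k^{-1}$ and $D_k$ are spectrally equivalent.

Let $\mathcal B$ be the symmetric V-cycle preconditioner with an exact solve on $V_N$. The operator $I-\mathcal BA$ is nonnegative in the energy inner product, and it is singular. So the condition number of $\mathcal BA$ is
$$\kappa=\max_{v\ne0}\frac{(\mathcal B^{-1}v,v)}{\|v\|_A^2}.$$

The next lemma follows from the Xu–Zikatanov identity [20]. Its lower bound adapts the standard comparison of symmetric Gauss–Seidel with Jacobi, cf. [22].

**Lemma 6.** *With minima over all decompositions $v=v_0+\dots+v_N$, $v_k\in V_k$, and with $v_{>k}=\sum_{j>k}v_j$,*
$$\min\sum_{k<N}\|v_k\|_{D_k}^2\lesssim(\mathcal B^{-1}v,v)\lesssim\min\sum_{k<N}\bigl(\|v_k\|_{D_k}^2+\|v_{>k}\|_A^2\bigr).$$

*Proof.* Put $y_k=v_k+R_kA_kv_{>k}$. The identity states that
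$$(\mathcal B^{-1}v,v)=\min\Bigl\{\|v_N\|_A^2+\sum_{k<N}\|y_k\|^2_{\bar R_k^{-1}}\Bigr\}.$$
Since $(1-\sigma)/(1+\sigma)\lesssim1$, we have $\|R_kA_kz\|_{\bar R_k^{-1}}\lesssim\|z\|_A$. This gives the upper bound.

For the lower bound, expanding $\|v\|_A^2$ shows that
$$\|v_N\|_A^2+\sum_{k<N}(R_k^{-1}y_k,v_k)=\tfrac12\|v\|_A^2+\tfrac12\|v_N\|_A^2+\sum_{k<N}\bigl(\|v_k\|_{R_k^{-1}}^2-\tfrac12\|v_k\|_A^2\bigr).$$
Because $1+\sigma\gtrsim1$, the right side is $\gtrsim\|v_N\|_A^2+\sum_{k<N}\|v_k\|_{D_k}^2$. Apply the Cauchy–Schwarz inequality to the left side. ∎

**Theorem 5.** *Under Assumptions 2,*
$$\kappa\lesssim\Phi(\eta_1)+p^2\eta_N .$$

*Proof.* Apply Lemma 4 on each level with $m=0$ and $t=1$. It gives functions $u^k\in V$ and $v_c^k\in V_k$. Set
$$v_0=v-v_c^1,\qquad v_k=v_c^k-v_c^{k+1}\quad(1\le k<N),\qquad v_N=v_c^N .$$
Then $v_{>k}=v_c^{k+1}$. By (15), $\|v_0\|_D^2\lesssim\Phi(\eta_1)|v|_1^2$. By (4), (10) and (11), $\|v_c^k\|_A^2\lesssim p^2\eta_k|v|_1^2$. Since $\sum_k\eta_k\lesssim\eta_N$, Lemma 6 reduces the theorem to
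$$\|v_k\|_{D_k}^2\lesssim p^2\eta_k|v|_1^2\qquad(1\le k<N).\tag{27}$$

*Block smoothing.* Write
$$v_k=(v_c^k-u^k)+(u^k-u^{k+1})+(u^{k+1}-v_c^{k+1}).$$
We estimate $a_k$ of the first and last terms by (11) with $\mathcal P'=\mathcal P^k$. The middle term satisfies $[u^k-u^{k+1}]_{\ell_k}\lesssim|v|_1$ by (10), so (4) and (8) apply to it. This proves (27).

*Point smoothing.* On $\mathcal P_i^k$, the function $v_k$ agrees with a polynomial $\varpi_i$, the difference of the polynomials that Lemma 4 provides on levels $k$ and $k+1$. The box $B_i^k$ lies in both of the corresponding cubes $3Q$. By (A1), each cube occurs for boundedly many $i$. Thus (12) gives
$$\sum_i\|\varpi_i\|_{B_i^k}^2\lesssim H_k^2|v|_1^2 .$$
So the squares of the Lagrange coefficients of $v_k$ sum to $\lesssim H_k^{2-d}|v|_1^2$.

A Lagrange polynomial of $B_i^k$ has size $\lesssim1$ and gradient $\lesssim1/H_k$ on that box. Uncut edges therefore contribute $\lesssim H_k^{d-2}$ to the energy of the corresponding basis function. By (A2), its cut edges lie in $\lesssim(H_k/h)^{d-1}$ cells, and each such cell contributes $\lesssim p^2h^{d-2}$. The entries of $D_k$ are thus $\lesssim p^2H_k^{d-1}/h$. This proves (27). ∎

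**Theorem 6.** *Let the mesh be Cartesian, and let Assumptions 2 and (A1) hold on all levels.*

*(i) If $p'\le1$ and the partitions are cell-based, then*
$$\kappa\sim p^2(1+\log p)\frac{H_1^2}{h^2}+p^2\frac{H_N}h .$$

*(ii) Let $p'$ be arbitrary, and let $p\eta_N$ exceed a sufficiently large constant. Suppose that $\Pi=\{x_d=1/2\}$ is a mesh plane and that every aggregate lies in $\{x_d\le1/2\}$ or in $\{x_d>1/2\}$. Then $\kappa\gtrsim p^2\eta_N/N$.*

*Proof.* (i) The upper bound is Theorem 5. In every decomposition $v-v_0\in V_1$. So Lemma 6, Remark 2 and $\kappa\ge1$ give $\kappa\gtrsim\Phi(\eta_1)\sim\Lambda H_1^2/h^2$.

Put $H_0=h$. We claim that
$$\|z\|_h^2\lesssim hH_k\,p^{-2}\|z\|_{D_k}^2\qquad(z\in V_k,\ 0\le k<N).\tag{28}$$
For $k=0$ this is part of Lemma 1. For $k\ge1$, follow a line of support points across the domain in direction $1$, and divide its interior points into maximal runs belonging to one aggregate. Since $p'\le1$, the function $z$ is affine on each run. So $|z|$ is largest at the first or the last point of the run. That point is an endpoint of a cut edge with $\delta_j\sim p^{-2}$, because the partition is cell-based. The weights $w_j$ of the run sum to $\lesssim H_k/h$. Summing over runs and lines gives $\|z\|_h^2\lesssim hH_kp^{-2}b_k(z)$, and (26) proves (28).

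By (28) and $\sum_kH_k\lesssim H_N$, every decomposition satisfies
$$\|v-v_N\|_h^2\le\Bigl(\sum_{k<N}\|v_k\|_h\Bigr)^2\lesssim hH_N\,p^{-2}\sum_{k<N}\|v_k\|_{D_k}^2 .$$
Choose a constant $\varepsilon$ such that $\Omega$ contains more than $\dim V_N$ disjoint balls of radius $\varepsilon H_N$. If $\varepsilon H_N<C_0h/p$, then $p^2H_N/h\lesssim1\le\kappa$. Otherwise Lemma 5 and (16) give $v\ne0$ with $\|v-w\|_h^2\gtrsim H_N^2a(v)$ for all $w\in V_N$. Lemma 6 then yields $\kappa\gtrsim p^2H_N/h$.

(ii) Let $\mathfrak q(z)=\sum c_ez(e^-)^2$, where the sum runs over the edges that leave $\Pi$ upwards and $e^-\in\Pi$. Those with $e^-\notin\partial\Omega$ are cut on every level. Hence $\mathfrak q(z)\lesssim\|z\|_{D_k}^2$ for $z\in V_k$, and
$$\mathfrak q(v-v_N)\lesssim N\sum_{k<N}\|v_k\|_{D_k}^2 .$$
By (A1), the nodal values of $V_N$ on $\Pi$ form a space of dimension $\lesssim\ell_N^{1-d}$. For a small constant $\varepsilon$, the domain contains more than this number of disjoint balls of radius $r=\varepsilon\ell_N$ centered on $\Pi$. We have $r\ge C_0h/p$ by hypothesis, so their ball functions satisfy
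$$\mathfrak q(\phi)\gtrsim p^2h^{-1}r^{d-1}\gtrsim p^2\eta_N\,a(\phi).$$
Lemmas 5 and 6 complete the proof. ∎

**Remark 3.** The linear growth in $H_N/h$ agrees with the experiments of [15] on the structured square with cell-based agglomeration. For $p=1$, $p'=0$ and $H_N/h=4,8,16,32,64$, the condition numbers reported there are $3.63$, $6.85$, $13.25$, $26.13$ and $52.10$. For $p=3$, $p'=1$ and $H_N/h=32,64,128$, they are $4.30$, $7.53$ and $14.08$.

## 7. The simplicial case

**Proposition 1.** *Consider Lagrange elements of degree $p$ on a shape-regular, quasi-uniform simplicial mesh. Take as edges all pairs of support points of a cell, with $c_e=h^{d-2}$, and keep only the volume condition in (A2). Then Theorems 1, 3 and 5 hold with constants depending on $p$ and on the reference nodes. Under (A1), the Jacobi smoother with standard damping has*
$$K\sim\Bigl(\frac{H}{(p'+1)h}\Bigr)^2,$$
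*with constants independent of $h$, $H$ and $p'$.*

*Proof.* Put $\tilde z=z$ and $\|z\|_h=\|z\|$. Lemma 1 and (9) follow from the equivalence of norms on the reference simplex.

In Lemma 3, take $T$ to be a cell. Its diameter is $\lesssim\ell$ by (3). Nodal interpolation on $T$ is bounded in $L^\infty$ and reproduces constants, which gives the same pointwise bounds. The remaining steps in the proofs of the upper bounds are unchanged.

Now $\Phi(\eta)\sim\eta^2$, because $\eta\ge1/(2p)$. For large $\eta$, Lemma 5 with ball functions of radius $\varepsilon\ell\ge C_0h$ gives $K\gtrsim\eta^2$. For bounded $\eta$, this follows from $K\ge1$. ∎

## 8. Conclusions and outlook

With Jacobi smoothing, the two-level constant of R3MG-C is at most of order $p^2(1+\log p)\eta(1+\eta)$, and it has exactly this order in the regimes of Theorem 2. In those regimes, the coarse degree and the aggregate size enter the order only through $H/(p'+1)$. With Chebyshev smoothing, the coarse degree has a second effect: it controls the energy of the jumps between aggregates, and a logarithmic coarse degree makes that energy harmless. In the V-cycle with a fixed amount of smoothing, the interfaces add a term that is linear in the size of the coarsest aggregates.

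Several gaps remain. On general meshes we have no matching two-level lower bound when $1\ll H/h\ll p'$. We do not know whether the logarithm in (22) is needed. For $p'\ge2$, our upper and lower bounds for the term $p^2\eta_N$ differ by the number of levels. On simplices, the dependence on $p$ is not determined.
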